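# Asymptotically Optimal Clique Cover Delivery in Coded Caching When Users Share a Ranking of the Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users fill their own caches, the server of a coded caching system must solve an index coding problem. Algorithms for this setting are usually compared with the best clique cover (XOR) scheme, not with the best code. We make the second comparison for long files and *ranked* uncoded placements. These comprise all user-symmetric placements, and all placements in which users cache bits independently, with individual probabilities that are monotone in one common ranking of the content. For any number of users and any demands, a linear program of polynomial size gives a scheme within a factor 4 of the information-theoretic optimum. For distinct demands and a fixed set of user types with positive caching probabilities, we determine the optimal load exactly as the number of users of each type grows. It is attained by clique cover delivery with sub-packetization, and it can strictly exceed the acyclic index coding bound. For independent placements with probabilities in $(0,1)$, a common ranking is also necessary for clique covers to be asymptotically optimal on all demands. Finally, we determine the asymptotic memory-load tradeoff of uncoded placement for files of arbitrary sizes, with many users and files and equal caches that are not too small.

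## I. Introduction

Coded caching uses the contents of the users' caches to serve several requests with one transmission [2], [3]. In practice the server may have no control over those contents. Asghari, Ouyang, Nayyar and Avestimehr [1] therefore asked for the best delivery under a *given* placement. They restricted the server to XORs of whole, zero-padded subfiles and approximated the best such scheme within a factor $1+\log K$, where $K$ is the number of users. This leaves open how far clique covers are from the best delivery of any kind, and how subfiles should be split when splitting is allowed.

Exact answers are known for the uniform centralized and decentralized placements [5], [6]. For nonuniform placements, Sahraei, Quinton and Gastpar [7] solved the case of two files. Deng and Dong [8] solved the case of two users, and the case of distinct demands when the subfile sizes of different files are ordered in the same way at every level. The converses in these works are acyclic bounds [4]. Placements with file-dependent or user-dependent parameters are widely used [9]–[13], but their guarantees are numerical, or are order-optimality results for placements chosen by the designer.

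The difficulty appears when two users' missing bits are cached at different densities. Subfiles that could be XORed then have very different sizes. We show that zero padding and the acyclic bound can both be loose in this situation, and we replace both.

### A. Our Contribution

We consider ranked placements, defined in Section II. File sizes and cache sizes are arbitrary, and the file length tends to infinity.

1. **Every instance (Theorem 1).** A small linear program gives the optimal load, over all linear and nonlinear codes, within a factor 4. The scheme is a clique cover if the demands are distinct. Otherwise it adds parity checks.
2. **Large systems (Theorem 2).** Suppose that demands are distinct, and that the expected number of users of the requester's type who cache a requested bit tends to infinity. Then a sub-packetized clique cover is asymptotically optimal, and an explicit recursion gives the optimal load. The proof uses a converse (Lemma 2) that holds for every uncoded placement and strictly strengthens the acyclic bound.
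3. **Necessity (Theorem 3).** Among independent placements with finitely many types and content classes, and probabilities in $(0,1)$, clique covers are asymptotically optimal for all demands if and only if a common ranking exists.
4. **Distinct file sizes (Theorem 4).** For many users and files and equal caches that are not too small, we determine the optimal load over *all* uncoded placements up to a factor $1+o(1)$. For arbitrary size profiles the known gaps were logarithmic [10] and then constant [11], although those bounds also cover coded placement.

Several ingredients are known. Filling a packet with bits that are cached by additional users comes from [14], [15], and a linear program of exponential size for such schemes appears in [16]. Lemma 2 is a Shannon-type bound, so it is implied by the exponentially large polymatroid program of [17]. Its proof adapts the chain rule argument for Shearer-type inequalities [18]. Square-root memory allocation was used in [19]. Our contribution is to match an explicit scheme with an explicit converse.

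### B. Notation

We write $[K]=\{1,\dots,K\}$ and $(t)_+=\max\{t,0\}$. Sets are calligraphic. For $0<\varepsilon\le 1/5$, let
$$\eta(\varepsilon)=\sqrt{3\varepsilon\ln(1/\varepsilon)}\le 1,\qquad \delta(\varepsilon)=\eta(\varepsilon)+2\varepsilon .$$

### C. Organization

Section II gives the model. Section III presents the algorithm and its guarantees. Section IV shows that the ranking is needed, and Section V treats distinct file sizes. Section VI concludes. The lemmas and theorems are proved in the appendices.

## II. System Model and Problem Formulation

### A. System Model

A server holds $N$ files of independent uniform bits and reaches $K$ users through an error-free shared link. Sizes are measured in units of $F$ bits. We let $F\to\infty$ and ignore rounding, which affects $O(1)$ bits.

The placement is uncoded and known to the server. The subfile $W_{n,\mathcal A}$ consists of the bits of file $n$ cached by exactly the users in $\mathcal A$, which is called their *caching set*. Its size is $w_{n,\mathcal A}$. User $k$ requests file $d_k$.

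### B. Coded Multicasting Delivery Strategy

The *optimal load* $R^*$ is the infimum of all $R$ for which some encoding into $RF$ bits lets every user decode with vanishing error probability.

In a *clique cover*, each transmitted bit is an XOR of bits intended for different users, and each of these users caches the bits intended for the others. Let $R_{\rm cc}$ be the least load of a clique cover when subfiles may be split. Let $R_{\rm pad}$ be the least load when subfiles are kept whole and zero-padded, which is the optimum studied in [1]. Then $R^*\le R_{\rm cc}\le R_{\rm pad}$.

The standard converse is the *acyclic bound* [4], [5]. For a subfile $W_{n,\mathcal A}$, let $\mathcal D$ be the set of users outside $\mathcal A$ who request file $n$. For any order of the users, $R^*$ is at least the total size of the subfiles for which the first user of $\mathcal A\cup\mathcal D$ lies in $\mathcal D$.

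### C. Ranked Placements

Each file is divided into segments of ranks $x=1,\dots,L$. Segment sizes are arbitrary and may be zero. The placement is *ranked* if it has one of the following forms.

- **Independent.** User $k$ caches each bit of rank $x$ independently with probability $p_k(x)$, where $p_k(1)\le\dots\le p_k(L)$. We take the subfile sizes to equal their expectations. Let $\nu_x$ be the law of a set that contains each $k$ independently with probability $p_k(x)$.
- **Symmetric.** The size $w_{n,\mathcal A}$ depends only on $n$ and $|\mathcal A|$. Bits cached by everyone are ignored, and a bit cached by $x-1$ users has rank $x\in[K]$. Set $p_k(x)=x/K$, and let $\nu_x$ be uniform on the $x$-subsets of $[K]$.

In the first form, users agree on which content is more worth caching, but each decides how much of it to keep. This includes unequal cache sizes, individual popularity thresholds, and the placements of [3], [9], [10]. The second form includes the centralized placements of [2], [7], [8].

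Let $a_k(x)$ be the amount of rank-$x$ bits that user $k$ requests and does not cache. Their caching sets have a law $\mu_{k,x}$ on subsets of $[K]\setminus\{k\}$. It is the product law with probabilities $p_i(x)$ in the first form, and the uniform law on $(x-1)$-subsets in the second. The following facts are immediate in both forms.

**Property 1.**

- (a) If $k\notin\mathcal A$, then $\nu_x(\mathcal A\cup\{k\})=p_k(x)\,\mu_{k,x}(\mathcal A)$.
- (b) For $z\le x$, there is a joint law $\pi_{k,z,x}$ of $(\mathcal A,\mathcal A')$ with marginals $\mu_{k,z},\mu_{k,x}$ and with $\mathcal A\subseteq\mathcal A'$.
- (c) Under $\mu_{k,x}$, we have $\Pr(\mathcal S\subseteq\mathcal A)\le\prod_{i\in\mathcal S}p_i(x)$ for every $\mathcal S$.

### D. Problem Formulation

**Problem 1.** Given a ranked placement and the demands, determine $R^*$ and a scheme that attains it.

**Example 1.** Take $2m$ users with distinct demands and an independent placement with $p_k(1)=1/4$ and $p_k(2)=1/2$. Half of the users miss 2 units of rank 1. The others miss 3 units of rank 2.

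The usual delivery [3], [10] sends one zero-padded XOR for each user set $\mathcal T$. For sets meeting both halves, its length is $\max\{8\nu_1(\mathcal T),6\nu_2(\mathcal T)\}$. The two laws concentrate on different set sizes, so the load tends to 14.

For every order of the users, the acyclic bound is at most
$$\sum_{i\ge0}\max\{2(3/4)^i,\;3(1/2)^i\}=9 .$$
Theorem 2 will show that $R^*\to10$.

## III. An Algorithm for Delivery under Ranked Placement

### A. Rank-Aware Coded Multicast

The server sends $r_z$ units of XORs whose user sets are distributed as $\nu_z$. User $k$ takes part in a fraction $p_k(z)$ of them. By Property 1(b), it can use these transmissions for bits of any rank $x\ge z$. The server also sends $u_n$ units of parity checks of file $n$.

This leads to the following program, in which a parity check has price $\varepsilon>0$:
$$
\begin{aligned}
\Lambda(\varepsilon)=\min_{r,u\ge0}\;&\sum_x r_x+\varepsilon\sum_n u_n\\
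\text{s.t. }\;&u_{d_k}+\sum_{z\le x}p_k(z)r_z\ \ge\ \sum_{z\le x}a_k(z)\quad\text{for all }k,x .
\end{aligned}\tag{1}
$$
We write $\Lambda(\infty)$ for the value when $u=0$ is imposed.

**Algorithm 1 (Rank-Aware Coded Multicast).** *Input:* a feasible point $(r,u)$ of (1).

1. For each rank $z$ and nonempty $\mathcal T\subseteq[K]$, create a packet $(z,\mathcal T)$ of length $r_z\nu_z(\mathcal T)$, with one all-zero row for each $k\in\mathcal T$.
2. For each user $k$, choose amounts $c_k(z,x)\ge0$ for $z\le x$ such that
$$\sum_x c_k(z,x)\le p_k(z)r_z,\qquad \sum_z c_k(z,x)\le a_k(x),\qquad \sum_{z,x}c_k(z,x)\ge\sum_x a_k(x)-u_{d_k}.$$
3. For all $k$, $z\le x$ and $\mathcal A\subseteq\mathcal A'$, take $c_k(z,x)\pi_{k,z,x}(\mathcal A,\mathcal A')$ units of the rank-$x$ bits that user $k$ misses and whose caching set is $\mathcal A'$. Write them in row $k$ of packet $(z,\mathcal A\cup\{k\})$.
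4. Send the XOR of the rows of each packet.
5. For each requested file $n$, send $u_n$ units of parity checks. If the file has only one requester, send that user's remaining bits uncoded instead.

**Lemma 1.** *Algorithm 1 is well defined and serves all users with load at most $\sum_x r_x+\sum_n u_n$. It is a clique cover if $u=0$ or if the demands are distinct.*

*Proof.* See Appendix A.

**Theorem 1.** *For every ranked placement, every $K$ and all demands,*
$$\tfrac14\Lambda(1)\le R^*\le\Lambda(1).$$
*If the demands are distinct, then also $R_{\rm cc}\le\Lambda(1)\le4R^*$.*

*Proof.* See Appendix C.

**Remark 1.** The ranking may be approximate. Suppose an independent placement satisfies only $p_k(z)\le\kappa p_k(x)$ for $z\le x$, where $\kappa\ge1$. Run the algorithm with $\tilde p_k(z)=\min_{x\ge z}p_k(x)$, using an optimal point of (1) for $\varepsilon=1$. Its load is at most $e(\kappa+1)R^*$ (Appendix C).

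### B. The Optimal Load of Large Systems

By Example 1, an exact result needs more than the acyclic bound. The next lemma applies to every uncoded placement.

**Lemma 2.** *Let $V_1,\dots,V_J$ be disjoint pieces of the library, each contained in one subfile. Let piece $b$ have size $w_b$ and caching set $\mathcal A_b$, and let $\mathcal D_b$ be the set of users outside $\mathcal A_b$ who request its file. Suppose that weights $y_{k,b}$ satisfy*
$$y_{k,1}\ge\dots\ge y_{k,J}\ge0\ \text{ for all }k,\qquad \sum_{k\in\mathcal A_b\cup\mathcal D_b}y_{k,b}\le1\ \text{ for all }b .$$
*Then*
$$R^*\ge\sum_b w_b\sum_{k\in\mathcal D_b}y_{k,b}.$$

*Proof.* See Appendix B.

The acyclic bound is a case with weights in $\{0,1\}$. To obtain it, list the subfiles it counts by decreasing position of their first user, and give weight 1 to the users up to that position.

Say that two users have the same *type* if they have the same functions $p_k(\cdot)$ and $a_k(\cdot)$. Let $m_k$ be the number of users of the type of $k$, and let $x_k$ be the lowest rank with $a_k(x_k)>0$. Define
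$$g=\min_k\, m_k\,p_k(x_k),$$
where the minimum is over the users who miss some bits. Thus $g$ is, roughly, the least expected number of users of the requester's type who cache a requested bit.

**Theorem 2.** *Consider any ranked placement and any demands.*

1. *For $0<\varepsilon\le1/5$, we have $R^*\ge(1-\delta(\varepsilon))\Lambda(\varepsilon)$.*
2. *If each file has at most $\rho$ requesters and $g\ge5\rho$, then*
$$\big(1-\delta(\rho/g)\big)\Lambda(\infty)\ \le\ R^*\ \le\ R_{\rm cc}\ \le\ \Lambda(\infty).$$
*Moreover $\Lambda(\infty)=\sum_x r_x$, where, with $0/0=0$,*
$$r_x=\max_k\frac{\Big(\sum_{z\le x}a_k(z)-\sum_{z<x}p_k(z)r_z\Big)_+}{p_k(x)},\qquad x=1,\dots,L.\tag{2}$$

*Proof.* See Appendix D.

For distinct demands, (2) therefore gives the optimal load with relative error $O(\sqrt{(\log g)/g})$. The error bound does not otherwise depend on the sizes, the number of ranks or the number of types. In Example 1, the recursion gives $r_1=8$ and $r_2=2$.

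### C. Comparison to State-of-the-Art

The benchmark $R_{\rm pad}$ of [1] can be far from $R^*$, even for ranked placements.

**Example 2.** User $k$ requests file $k$, which has size 1 and rank $k$. Let $p_k(x)=1/2$ for $x\le k$ and $p_k(x)=1$ for $x>k$. Taking $r_1=1$ and all other variables zero is feasible in (1), so $R^*\le R_{\rm cc}\le1$.

User $k$ misses $2^{K-k}$ subfiles of size $s_k=2^{k-K-1}$. Without splitting, they must lie in different packets. Hence at least $2^{K-k}$ packets have length at least $s_k$. Integrating this count over the disjoint intervals $(s_k/2,s_k]$ gives
$$R_{\rm pad}\ge\sum_k2^{K-k}s_k/2=K/4 .$$

Regarding complexity, (1) has at most $L+K$ relevant variables and $KL$ constraints. The recursion (2) takes $O(KL)$ operations. As in [2], [3], the transmission itself may contain exponentially many packets.

## IV. Necessity of a Common Ranking

Fix finitely many user types $t$, finitely many content classes $x$, and probabilities $p_t(x)\in(0,1)$. There are $m$ users of each type, who cache bits independently with these probabilities and request distinct files. A *demand profile* specifies how much of each class is contained in a file requested by each type. These amounts are nonnegative and not all zero.

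**Theorem 3.** *We have $R_{\rm cc}/R^*\to1$ as $m\to\infty$ for every demand profile if and only if the classes can be ordered so that every $p_t$ is nondecreasing.*

*Proof.* See Appendix E.

Thus one disagreement between two types, however small, makes clique covers strictly suboptimal on some profile. The better code applies parity checks to XORs, as in [7] and in the partial clique covers of [20].

## V. Files of Distinct Sizes

We now let the designer choose the placement. The file sizes are $f_1\ge\dots\ge f_N>0$, and every cache has size $M$, where $0<M<\sum_nf_n$.

Let $R_{\rm peak}(M)$ be the infimum, over all uncoded placements, of $\max_dR^*$. Let $R_{\rm avg}(M)$ be the infimum of $\mathbb E_dR^*$ under independent uniform demands.

Put $\Delta_i=f_i-f_{i+1}$, with $f_{N+1}=0$. Cut the files into layers, so that layer $i$ has size $\Delta_i$ and occurs in files $1,\dots,i$. Choose $\gamma>0$ such that
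$$\theta_i=\min\{1,(\gamma i)^{-1/2}\}\qquad\text{satisfy}\qquad\sum_i i\,\Delta_i\theta_i=M,$$
and define
$$\Phi(M)=\sum_i\Delta_i\Big(\frac1{\theta_i}-1\Big).$$
If no nonempty layer is fully cached, then
$$\Phi(M)=\frac{\big(\sum_i\Delta_i\sqrt i\big)^2}{M}-f_1 .$$
For unit sizes this is the familiar $N/M-1$.

**Theorem 4.** *Let $\varepsilon=1/(\theta_N^2\min\{K,N\})$. If $\varepsilon\le1/5$, then*
$$(1-2\delta(\varepsilon))\,\Phi(M)\le R_{\rm avg}(M)\le R_{\rm peak}(M)\le\Phi(M).$$

*Proof.* See Appendix F.

Since $i\theta_i\le N\theta_N$ for all $i$, we have $\theta_N\ge M/(Nf_1)$. Hence both loads equal $(1+o(1))\Phi(M)$ whenever $K,N\to\infty$ with $M/(Nf_1)$ bounded away from zero. This holds for every size profile.

## VI. Conclusion

For ranked placements and long files, we characterized the optimal delivery load within a factor 4 on every instance, and asymptotically exactly in large systems. Among independent placements with probabilities in $(0,1)$, agreement on a ranking is precisely what makes clique covers asymptotically optimal. The same converse gives the asymptotic tradeoff of uncoded placement for arbitrary file sizes.

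We have not determined the exact load for finite $K$, or the optimal load when users' rankings conflict. Coded placement and short files are also outside our results.

## Appendix A: Proof of Lemma 1

Fix a user $k$. Regard $u_{d_k}$ as a supply available at rank 0, and $p_k(z)r_z$ as a supply available at rank $z$. Meet the demands $a_k(1),a_k(2),\dots$ in order, each from unused supply of equal or lower rank. The constraints of (1) ensure that the supply never runs out. This gives the amounts in Step 2.

In Step 3, row $k$ of packet $(z,\mathcal A\cup\{k\})$ receives
$$\sum_xc_k(z,x)\mu_{k,z}(\mathcal A)\le r_zp_k(z)\mu_{k,z}(\mathcal A)=r_z\nu_z(\mathcal A\cup\{k\})$$
units, so its bits fit. The amount taken from rank $x$ and caching set $\mathcal A'$ is
$$\sum_zc_k(z,x)\mu_{k,x}(\mathcal A')\le a_k(x)\mu_{k,x}(\mathcal A'),$$
so enough distinct bits exist.

Every other user of the packet lies in $\mathcal A\subseteq\mathcal A'$ and therefore caches row $k$. Thus each user recovers its rows. The packets have total length at most $\sum_zr_z$.

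After Step 4, each requester of file $n$ lacks at most $u_nF$ known positions of that file. We use the following standard fact.

**Claim 1.** *If each of at most $K$ users lacks at most $\ell$ known positions of a binary string, then $\ell+\lceil\log_2K\rceil+1$ suitable parity checks let all of them recover it.*

Indeed, choose the parity matrix at random. For each user, the columns at its missing positions are dependent with probability at most $1/(2K)$. A union bound proves the claim, and hence the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $X$ be the transmission of a code with load $R$. Let $V_0$ consist of all library bits outside the pieces. Define
$$I_b=I(X;V_b\mid V_0,V_{b+1},\dots,V_J)\ge0 .$$
By the chain rule, $\sum_bI_b\le RF$.

Fix a user $k$ and an index $i\in[J]$. Put $U=(V_0,V_{i+1},\dots,V_J)$ and
$$\mathcal Q=\{b\le i:k\in\mathcal A_b\cup\mathcal D_b\},\qquad\mathcal Q'=\{b\le i:k\in\mathcal D_b\}.$$
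The cache of user $k$ is a function of $(U,V_{\mathcal Q\setminus\mathcal Q'})$, and the user decodes $V_{\mathcal Q'}$. Therefore
$$
\begin{aligned}
F\sum_{b\in\mathcal Q'}w_b-o(F)
&\le I(X;V_{\mathcal Q'}\mid U,V_{\mathcal Q\setminus\mathcal Q'})\\
&\le I(X;V_{\mathcal Q}\mid U)\\
&=\sum_{b\in\mathcal Q}I\big(X;V_b\mid U,(V_{b'})_{b'\in\mathcal Q,\,b'>b}\big)\\
&\le\sum_{b\in\mathcal Q}I_b .
\end{aligned}\tag{3}
$$
The first line is Fano's inequality. The last line holds because the pieces are independent: conditioning on further pieces leaves $H(V_b)$ unchanged and cannot increase the entropy of $V_b$ given $X$.

Multiply (3) by $y_{k,i}-y_{k,i+1}\ge0$, where $y_{k,J+1}=0$, and sum over $i$ and $k$. This gives
$$F\sum_bw_b\sum_{k\in\mathcal D_b}y_{k,b}-o(F)\le\sum_bI_b\sum_{k\in\mathcal A_b\cup\mathcal D_b}y_{k,b}\le RF .$$
Divide by $F$ and let $F\to\infty$. ∎

## Appendix C: Proof of Theorem 1 and Remark 1

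The upper bounds follow from Lemma 1.

For the converse, take the dual of (1). Let $y_k(z)$ be the sum of the multipliers of the constraints $(k,x)$ with $x\ge z$. Strong duality gives
$$\Lambda(\varepsilon)=\max\sum_{k,x}a_k(x)y_k(x),$$
subject to
$$y_k(1)\ge\dots\ge y_k(L)\ge0,\qquad\sum_kp_k(x)y_k(x)\le1,\qquad\sum_{k:\,d_k=n}y_k(1)\le\varepsilon .\tag{4}$$
For $\Lambda(\infty)$, the last constraint is absent. Write $y(\mathcal S;x)=\sum_{k\in\mathcal S}y_k(x)$.

Split every subfile by rank, and let $x_b$ be the rank of piece $b$. By the definitions of $a_k$ and $\mu_{k,x}$, every function $\phi$ satisfies
$$\sum_bw_b\,y(\mathcal D_b;x_b)\,\phi(\mathcal A_b,x_b)=\sum_{k,x}a_k(x)y_k(x)\,\mathbb E_{\mathcal A\sim\mu_{k,x}}\phi(\mathcal A,x).\tag{5}$$

Take an optimal $y$ for $\varepsilon=1$, and fix $t>0$. Draw independent exponential variables $E_k$ of mean 1. Call user $k$ *active at rank $x$* if $E_k\le t\,y_k(x)$. A user active at some rank is active at all lower ranks. Order the users by decreasing highest active rank, with users who are never active placed last. At every rank, the active users then precede the inactive ones.

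The acyclic bound for this order counts piece $b$ whenever, at rank $x_b$, no user of $\mathcal A_b$ is active and some user of $\mathcal D_b$ is active. This event has probability
$$e^{-t\,y(\mathcal A_b;x_b)}\big(1-e^{-t\,y(\mathcal D_b;x_b)}\big)\ge(1-e^{-t})\,y(\mathcal D_b;x_b)\,e^{-t\,y(\mathcal A_b;x_b)},$$
where we used $y(\mathcal D_b;x_b)\le1$.

Property 1(c) and (4) give $\mathbb E_{\mu_{k,x}}y(\mathcal A;x)\le1$. Averaging the acyclic bound, and applying (5) and Jensen's inequality, we obtain
$$R^*\ge(1-e^{-t})e^{-t}\Lambda(1).$$
The choice $t=\ln2$ proves the theorem.

For Remark 1, the packet laws defined by $\tilde p$ can be coupled inside the true caching sets of all equal or higher ranks. Hence the proof of Lemma 1 applies. Since $p\le\kappa\tilde p$, the expectation above is at most $\kappa$. With $t=\ln(1+1/\kappa)$, the resulting factor is $(1-e^{-t})e^{-t\kappa}\ge1/(e(\kappa+1))$. ∎

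## Appendix D: Proof of Theorem 2

Write $\eta=\eta(\varepsilon)$. We use Chernoff's bound in the following form.

**Claim 2.** *Let $\lambda\ge1$, and suppose $\mathbb E\,e^{sZ/\varepsilon}\le\exp(\lambda(e^s-1)/\varepsilon)$ for all $s\ge0$. Then $\Pr(Z>(1+\eta)\lambda)\le\varepsilon$. The hypothesis holds for a sum of independent variables in $[0,\varepsilon]$ with total mean at most $\lambda$.*

Indeed, taking $s=\ln(1+\eta)$ bounds the probability by $e^{-\lambda\eta^2/(3\varepsilon)}\le\varepsilon$.

**Part 1.** Let $y$ be optimal in (4), so that every $y_i(x)\le\varepsilon$. Put
$$\xi_i=e^{sy_i(x)/\varepsilon}-1\le(e^s-1)\,y_i(x)/\varepsilon .$$
Under $\mu_{k,x}$, expanding the product and applying Property 1(c) gives
$$\mathbb E\,e^{s\,y(\mathcal A;x)/\varepsilon}=\mathbb E\prod_{i\in\mathcal A}(1+\xi_i)\le\prod_i\big(1+p_i(x)\xi_i\big)\le e^{(e^s-1)/\varepsilon}.$$
By Claim 2, $y(\mathcal A;x)\le1+\eta$ with probability at least $1-\varepsilon$.

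Keep only the pieces with $y(\mathcal A_b;x_b)\le1+\eta$, list them by increasing rank, and set
$$y_{k,b}=\frac{y_k(x_b)}{1+\eta+\varepsilon}.$$
These weights are nonincreasing in $b$. Since $y(\mathcal D_b;x_b)\le\varepsilon$, they also satisfy the second hypothesis of Lemma 2. That lemma and (5) yield
$$R^*\ge\frac{1-\varepsilon}{1+\eta+\varepsilon}\,\Lambda(\varepsilon)\ge(1-\delta(\varepsilon))\Lambda(\varepsilon).$$

**Part 2.** Since $g>0$, the program for $\Lambda(\infty)$ is feasible, and Lemma 1 gives $R_{\rm cc}\le\Lambda(\infty)$.

Take an optimal dual solution for $\Lambda(\infty)$ and average it over the users of each type. Set $y_k=0$ for users who miss nothing. For the other users, lower $y_k(z)$ to $y_k(x_k)$ at all ranks $z<x_k$. These operations preserve feasibility and the objective value.

The constraint at rank $x_k$ now gives $m_kp_k(x_k)y_k(1)\le1$, so $y_k(1)\le1/g$. Thus $y$ satisfies (4) with $\varepsilon=\rho/g$. It follows that $\Lambda(\rho/g)=\Lambda(\infty)$, and Part 1 gives the lower bound.

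Finally, take the lexicographically smallest optimal $r$ for $\Lambda(\infty)$. Feasibility implies that $r_x$ is at least the right side of (2). Suppose it is larger. Move the excess to $r_{x+1}$, or delete it if $x=L$. The constraints at rank $x$ still hold. Those at higher ranks hold because $p_k(x+1)\ge p_k(x)$. This contradicts the choice of $r$, and (2) follows. ∎

## Appendix E: Proof of Theorem 3

If a common ranking exists, then $g\ge m\min_{t,x}p_t(x)\to\infty$, and Theorem 2 applies.

Otherwise, two columns of the matrix $(p_t(x))$ are incomparable. Hence there are types $1,2$ and classes $x,x'$ with
$$\alpha=p_1(x)>\alpha'=p_1(x'),\qquad\beta=p_2(x')>\beta'=p_2(x).$$
Put $\sigma=\alpha'/\alpha$ and $\tau=\beta'/\beta$. Let $\mathcal G$ and $\mathcal H$ be the sets of users of these two types.

Choose the profile in which each user of $\mathcal G$ misses $\alpha'$ units of class $x$, and each user of $\mathcal H$ misses $\beta'$ units of class $x'$. All other users request nothing, and we disregard them.

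**A code of load $\sigma+\tau-\sigma\tau$.** Let $\nu_x,\nu_{x'}$ be the product laws of the two classes on $\mathcal G\cup\mathcal H$. For $\mathcal T\subseteq\mathcal G\cup\mathcal H$, form
$$U_{\mathcal T}=\bigoplus_{k\in\mathcal T\cap\mathcal G}W_{d_k,\mathcal T\setminus\{k\}},\qquad U'_{\mathcal T}=\bigoplus_{k\in\mathcal T\cap\mathcal H}W_{d_k,\mathcal T\setminus\{k\}} .$$
Their lengths are $\sigma\nu_x(\mathcal T)$ and $\tau\nu_{x'}(\mathcal T)$, and an empty XOR is a zero string of the stated length. A user $k\in\mathcal G$ decodes its file from the strings $U_{\mathcal T}$ with $k\in\mathcal T$. It can compute every $U'_{\mathcal T}$ with $k\in\mathcal T$ from its cache. The symmetric statements hold for $\mathcal H$.

Draw a set $\mathcal S$ by including users of $\mathcal G$ with probability $\alpha$ and users of $\mathcal H$ with probability $\beta$, independently. Obtain $\mathcal T$ from $\mathcal S$ by retaining each member of $\mathcal H$ with probability $\tau$. Obtain $\mathcal T'$ from $\mathcal S$ by retaining each member of $\mathcal G$ with probability $\sigma$. Then $\mathcal T\sim\nu_x$ and $\mathcal T'\sim\nu_{x'}$.

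Cut each $U_{\mathcal T}$ into parts of lengths $\sigma\Pr(\mathcal S,\mathcal T)$, and each $U'_{\mathcal T'}$ into parts of lengths $\tau\Pr(\mathcal S,\mathcal T')$. Concatenate all parts with the same $\mathcal S$ into one string, of length $(\sigma+\tau)\Pr(\mathcal S)$.

A user $k\in\mathcal S\cap\mathcal G$ knows the parts of $U'_{\mathcal T'}$ with $k\in\mathcal T'$. They have total length $\sigma\tau\Pr(\mathcal S)$. A user in $\mathcal S\cap\mathcal H$ knows the same amount. By Claim 1, $(\sigma+\tau-\sigma\tau)\Pr(\mathcal S)$ units of parity checks deliver this string to all of $\mathcal S$.

Every part needed by user $k$ lies in a string with $k\in\mathcal S$. Summing over $\mathcal S$ gives $R^*\le\sigma+\tau-\sigma\tau$.

**A bound on clique covers.** Call a missing bit *typical* if the numbers of users of $\mathcal G$ and of $\mathcal H$ who cache it are within $m^{2/3}$ of their means. A fraction $1-o(1)$ of each user's missing bits is typical.

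Give weight $1/(\alpha m)$ to typical bits of class $x$, weight $1/(\beta m)$ to typical bits of class $x'$, and weight zero to all others. The total weight is $(\sigma+\tau-o(1))F$.

Consider one transmitted XOR. If its typical bits all belong to one class, its weight is at most $1+o(1)$. If it has typical bits of both classes, it serves at most $(\alpha'+o(1))m$ users of $\mathcal G$ and at most $(\beta'+o(1))m$ users of $\mathcal H$. Its weight is then at most $\sigma+\tau+o(1)$. Consequently,
$$\liminf_{m\to\infty}R_{\rm cc}\ge\frac{\sigma+\tau}{\max\{1,\sigma+\tau\}}=\min\{1,\sigma+\tau\}>\sigma+\tau-\sigma\tau,$$
because $0<\sigma,\tau<1$. ∎

## Appendix F: Proof of Theorem 4

**Achievability.** Every user caches each bit of layer $i$ independently with probability $\theta_i$. This uses memory $M$. Apply Lemma 1 to each layer separately, with $r=\Delta_i(1-\theta_i)/\theta_i$ and $u=0$. The load is at most $\Phi(M)$ for every demand.

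**The weights.** Let $h(s)=s$ for $0\le s\le1$ and $h(s)=2\sqrt s-1$ for $s\ge1$. Then
$$h'(s)=\min\{1,s^{-1/2}\},\qquad h(\gamma i)=1/\theta_i-1+\gamma i\theta_i .$$
Put $v_n=h(\gamma n)-h(\gamma(n-1))$. Summation by parts gives
$$\sum_nf_nv_n=\sum_i\Delta_ih(\gamma i)=\Phi(M)+\gamma M.\tag{6}$$

Define $q_n(1)=0$ and, for $0\le\theta<1$,
$$q_n(\theta)=\int_{\gamma(n-1)}^{\gamma n}\frac{(h'(s)-\theta)_+}{1-\theta}\,ds .$$
Since $h'\le1$, each $q_n$ is nonincreasing. For all $\theta\in[0,1]$,
$$0\le q_n(\theta)\le\gamma,\qquad\theta\sum_nq_n(\theta)\le1,\qquad(1-\theta)q_n(\theta)\ge v_n-\gamma\theta .\tag{7}$$
The middle inequality follows from $\int_0^\infty(h'(s)-\theta)_+\,ds=(1-\theta)/\theta$ for $0<\theta<1$.

Because $M<\sum_nf_n$, we have $\theta_N<1$. Hence $\gamma N=\theta_N^{-2}$ and $\varepsilon=\max\{\gamma N/K,\gamma\}$.

**Converse.** Fix any uncoded placement, and write $\theta_{\mathcal A}=|\mathcal A|/K$. For a demand vector $d$, give user $k$ the weight $(N/K)\,q_{d_k}(\theta_{\mathcal A})$ on the subfile $W_{n,\mathcal A}$. These weights lie in $[0,\varepsilon]$ and are nonincreasing in $|\mathcal A|$.

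Let $C=(1+\eta)(1+\varepsilon)+\varepsilon$, where $\eta=\eta(\varepsilon)$. Keep a subfile if the total weight of its set $\mathcal A\cup\mathcal D$ is at most $C$. List the kept subfiles by increasing $|\mathcal A|$, divide the weights by $C$, and apply Lemma 2.

Now draw the demands independently and uniformly. Fix a subfile $W_{n,\mathcal A}$ and a user $j\notin\mathcal A$, and condition on $d_j=n$. User $j$ contributes at most $\varepsilon$ to the total weight. The other users contribute independent amounts in $[0,\varepsilon]$:

- The users in $\mathcal A$ have total mean contribution $\theta_{\mathcal A}\sum_{n'}q_{n'}(\theta_{\mathcal A})\le1$.
- A user outside $\mathcal A$ contributes only if it requests file $n$, so these users have total mean contribution at most $\gamma\le\varepsilon$.

By Claim 2 with $\lambda=1+\varepsilon$, the subfile is kept with conditional probability at least $1-\varepsilon$. There are $K(1-\theta_{\mathcal A})$ choices of $j$, and each requests file $n$ with probability $1/N$. Therefore
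$$
\begin{aligned}
\mathbb E_dR^*
&\ge\frac{1-\varepsilon}{C}\sum_{n,\mathcal A}w_{n,\mathcal A}(1-\theta_{\mathcal A})\,q_n(\theta_{\mathcal A})\\
&\ge\frac{1-\varepsilon}{C}\Big(\sum_nf_nv_n-\gamma\sum_{n,\mathcal A}w_{n,\mathcal A}\theta_{\mathcal A}\Big)\\
&\ge\frac{1-\varepsilon}{C}\,\Phi(M).
\end{aligned}
$$
The second line uses (7). The third uses (6) and the fact that $\sum_{n,\mathcal A}w_{n,\mathcal A}\theta_{\mathcal A}$ is the average cache occupancy, which is at most $M$.

Finally, $C\le1+\eta+3\varepsilon$, so $(1-\varepsilon)/C\ge1-\eta-4\varepsilon\ge1-2\delta(\varepsilon)$. ∎
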